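# Sample-Optimal Private Learning of Halfspaces in Polynomial Time via Public Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public unlabeled data make it possible to learn halfspaces under differential privacy over an unbounded domain. The standard learner needs only $\tilde O(d/(\alpha\varepsilon))$ private examples for error $\alpha$ in dimension $d$, but it takes time exponential in $d$. We attain the same private sample size in polynomial time, under $(\varepsilon,\delta)$-differential privacy, for every distribution and with no margin assumption. The method is a boosting procedure. Each round whitens and clips the covariates using a reweighted public sample, then privately selects one direction along which the transformed gradient is large. The total privacy loss exceeds that of a single selection by only logarithmic factors. The private sample size is optimal up to logarithms, even for inefficient learners that know the covariate distribution. The learner uses $\tilde O(d^3/\alpha)$ public unlabeled points, and neither sample size depends on the bit complexity of the data.

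## 1 Introduction

Differential privacy (DP) [1] requires that no single record have much influence on the output of an algorithm. For linear classification this requirement is severe. Halfspaces can be learned non-privately from $\tilde O(d/\alpha)$ examples by linear programming, yet over an infinite domain even thresholds cannot be learned privately [2].

Public data remove this obstruction. Beimel, Nissim and Stemmer [3] and Alon, Bassily and Moran [4] list the labelings that a concept class induces on a public unlabeled sample and choose among them with the exponential mechanism. For realizable halfspaces this *semi-private* learner uses $\tilde O(d/(\alpha\varepsilon))$ private examples. Its list has $(d/\alpha)^{\Theta(d)}$ entries. To our knowledge, it has remained open whether this private sample size can be reached in polynomial time with any amount of public unlabeled data.

Earlier work on efficiency follows two routes. The first reduces the problem to non-private learning. Teacher–student methods [5, 6] have private sample bounds that grow like $d^{3/2}$ in the realizable case. Block et al. [7] obtain polynomial bounds from an empirical risk minimization oracle, whose task is NP-hard for halfspaces. The second route uses the geometry of halfspaces. Some of these algorithms assume a large margin [8], or a margin together with low-rank structure visible in public data [9]. Private linear programming [10, 11] needs no public data, but the bound of [11] is quadratic in $d$ and depends on the margin. Recent margin-free sample bounds without public data leave computational efficiency open [12].

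Our starting point is an idea of Cao and Zhang [13] for private least squares. They whiten the private covariates by a public second-moment matrix, clip them in the new coordinates, and only then perturb the sufficient statistics. Two difficulties arise in classification. First, one preconditioner is not enough, because the relevant geometry is that of the points still in doubt, and it changes as learning proceeds. Second, about $d$ rounds are used, so generic composition would multiply the private sample size by $\sqrt d$.

We resolve both difficulties and answer the question affirmatively. Our contributions are the following.

- **Public preconditioning for classification.** We use a loss whose curvature is bounded by a weight that does not involve the label. Public unlabeled points can therefore supply the preconditioner of every round, together with a short list of update directions, one of which makes progress.
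- **A privacy cost with no polynomial dependence on the number of rounds.** We discount a point whenever the selected update is large at that point. The privacy loss then depends only on the total discount, and the preconditioner ensures that discounting costs little accuracy.
- **An efficient learner with nearly optimal private sample size.** The learner uses $\tilde O(d/(\alpha\varepsilon))$ private labeled examples and $\tilde O(d^3/\alpha)$ public unlabeled ones.

Several tools come from elsewhere. Whitening that remains valid after radial clipping is the Forster transform [14], made algorithmic and applied to halfspaces in [15, 16]. The loss is that of MadaBoost [17], and weighting by curvature goes back to LogitBoost [18]. Private boosting of large-margin halfspaces appears in [19], and private selection of a descent direction in [20]. Lemma 5 is a squared-cost analogue of the analysis of repeated exponential mechanisms by Gupta et al. [21], in the spirit of individual privacy accounting [22]. Generalization is derived from privacy as in [23, 24].

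Section 2 sets up the problem and the transformation. Section 3 gives the algorithm and its guarantees, and Section 4 discusses limitations. The remaining proofs are in the appendices. The results are theoretical, and we report no experiments.

## 2 Problem Setup and Motivation

We first recall the privacy notions. We then state the learning problem and describe the public transformation. Two standard statistical tools are deferred to Appendix A.

### 2.1 Privacy background

**Definition 1 (DP [1]).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(A)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(A')\in E)+\delta$$
for every event $E$ and all datasets $A,A'$ that differ in one record.

DP is preserved by post-processing, and the parameters add under adaptive composition.

**Lemma 1 (Exponential mechanism [25]).** Let each element $q$ of a finite list $\mathcal Q$ have a score $s(q)$ that changes by at most $\Delta$ when one record changes. Sampling $q$ with probability proportional to $e^{c\,s(q)}$ is $(2c\Delta,0)$-DP. The output satisfies $s(q)\ge\max s-\xi$ except with probability $|\mathcal Q|e^{-c\xi}$.

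### 2.2 Semi-private halfspace learning and boosting

Let $d\ge2$ and $\mathcal X=\{x\in\mathbb Q^d:x_d=1\}$, where the last coordinate provides an intercept. The target is $f(x)=\operatorname{sign}\langle w^\star,x\rangle$ for an unknown $w^\star\in\mathbb R^d$, with $\operatorname{sign}(0)=1$. The distribution $D$ on $\mathcal X$ is arbitrary.

The learner receives two independent samples:

- a *private* sample $A$ of $n_A$ independent examples $(x,y)$ with $x\sim D$ and $y=f(x)$;
- a *public* sample $B$ of $n_B$ independent unlabeled points from $D$.

We write $\mathbb E_A$ for the average over $A$. For every fixed $B$, the learner must be $(\varepsilon,\delta)$-DP in $A$, including on datasets that no halfspace fits. With probability at least $1-\beta$ it must output a classifier $h$ with $\mathbb P_D(h\ne f)\le\alpha$.

As is usual for DP mechanisms, our running times count an arithmetic operation, a square root, an exponential or a uniform random draw as one step.

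We build a score function $F:\mathcal X\to[-L,L]$ by small additive updates. Define
$$M(s)=\min\{1,e^{-s}\},\qquad \phi(s)=\begin{cases}e^{-s},&s\ge0,\\1-s,&s<0.\end{cases}$$
The loss $\phi$ is convex. Its derivative $-M$ is Lipschitz, and $\phi''(s)\le e^{-|s|}$ for $s\ne0$. Taylor's formula gives
$$\phi(s+\Delta)\le\phi(s)-M(s)\Delta+e^{-|s|}\Delta^2\qquad(|\Delta|\le1/2).\tag{1}$$
We also have
$$e^{-|s|}\le M(s),\qquad \mathbf 1\{s\le0\}\le\phi(s)\le(1+L)M(s)\qquad(|s|\le L).\tag{2}$$

Private descent on $\mathbb E_A\phi(yF(x))$ meets two obstacles.

**Vanishing signal.** Without a margin, the gradient along every unit linear function can be arbitrarily small while the error is still large. Privacy noise then hides it.

**Accumulating privacy loss.** Even in good coordinates, a round may remove only about a $1/d$ fraction of the loss. Detecting a gradient of size $\alpha/d$ by the exponential mechanism already uses about $d/(\alpha\varepsilon)$ examples. All the rounds together must therefore cost little more than one.

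### 2.3 Public second-moment transformation

At $s=yF(x)$, the curvature weight in (1) is $e^{-|F(x)|}$. It can be computed without the label, and by (2) it is at most the gradient weight. We therefore take the public second moment with respect to this weight. The whitening must make the covariates isotropic *after* clipping, which the following result provides.

**Lemma 2 (Algorithmic Forster transform [15]; see also [16]).** Given a nonempty multiset $P$ of nonzero points of $\mathbb Q^d$, one can compute in time polynomial in the input length a subspace $V$ of dimension $r\ge1$ and an invertible linear map $W:V\to\mathbb R^r$ such that $|P\cap V|\ge r|P|/d$ and
$$\frac1{2r}I_r\preceq\frac1{|P\cap V|}\sum_{x\in P\cap V}\frac{(Wx)(Wx)^\top}{\|Wx\|_2^2}\preceq\frac3{2r}I_r .$$

**The dictionary of a weight function.** Let $v:\mathcal X\to[0,1]$. Take $k$ fresh public points $x_1,\dots,x_k$ and independent uniform variables $U_1,\dots,U_k\in[0,1]$. Keep $x_j$ if $U_j\le v(x_j)$, and write
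$$\hat{\mathbb E}\psi=\frac1k\sum_{j\text{ kept}}\psi(x_j).$$
Apply Lemma 2 to the kept points, and let $J$ index the kept points in $V$. Define
$$u(x)=\mathbf 1\{x\in V\}\frac{Wx}{\|Wx\|_2},\qquad \hat\Sigma=\hat{\mathbb E}\,uu^\top,\qquad \kappa=\frac{|J|}{kr}.$$
Then
$$\frac\kappa2I_r\preceq\hat\Sigma\preceq\frac{3\kappa}2I_r,\qquad \kappa\ge\frac{\hat{\mathbb E}1}{d}.\tag{3}$$
For $j\in J$ put $b_j=\frac\kappa2\hat\Sigma^{-1}u(x_j)$, so that $\|b_j\|_2\le1$. The *dictionary* $\mathcal A$ consists of the functions
$$a_0(x)=d^{-1/2},\qquad a_j(x)=\langle b_j,u(x)\rangle\quad(j\in J).$$
All of them take values in $[-1,1]$. If no point is kept, set $\mathcal A=\{a_0\}$ and $\kappa=0$.

When some point is kept, the transformation has two further properties. First, every $w\in\mathbb R^r$ can be expanded in the public directions:
$$w=\hat\Sigma^{-1}\hat\Sigma w=\frac{2}{\kappa k}\sum_{j\in J}\langle w,u(x_j)\rangle\, b_j.\tag{4}$$

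Second, the target remains linear. There is a unit vector $w\in\mathbb R^r$, determined by $w^\star$, $V$ and $W$, such that
$$f(x)\langle w,u(x)\rangle=|\langle w,u(x)\rangle|\qquad\text{for all }x\in\mathcal X.\tag{5}$$
To see this, take the functional $\langle w^\star,\cdot\rangle$ if it is nonzero on $V$. Otherwise $f=1$ on $\mathcal X\cap V$, and we take the functional $x\mapsto x_d$. In either case, write the functional on $V$ as a positive multiple of $\langle w,Wx\rangle$. The vector $w$ is used only in the analysis.

## 3 Main Method and Theoretical Guarantees

Each round builds a dictionary from public data, selects one update using private data, and discounts the points at which that update is large.

### 3.1 Transformed-domain private boosting procedure

Fix $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$. Constants are not optimized. Let $H=2000$ and $\eta=1/(2H)$, and let $L$ be the least positive integer with $e^L\ge2^{15}H^3d(1+L)/\alpha$. Set
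$$K=224H^2(1+L),\qquad T=dK,\qquad R=\Big\lceil\log_2\frac{16}\alpha\Big\rceil,\qquad \xi=\frac{\alpha}{36T}.$$
These choices give $e^{-L}\le\eta\xi/2$. The batch size is
$$k=\Big\lceil \frac{C_0}{\xi}\Big(d\ln\frac1\xi+\ln\frac{3RT}\beta\Big)\Big\rceil$$
for a sufficiently large absolute constant $C_0$. The noise is calibrated by
$$\delta_0=\min\Big\{\delta,\frac{\beta\xi}{24}\Big\},\qquad \Gamma=4RK+24\ln\frac1{\delta_0},\qquad \lambda=\frac{\varepsilon}{\sqrt{12\,\Gamma\ln(1/\delta_0)}}.$$
Write $[s]_c$ for the projection of $s$ onto $[-c,c]$.

---

**Algorithm 1: Private boosting with public second-moment transformations**

**Input:** private sample $A$, public sample $B$ of size $n_B=RTk$.

Start with $F\equiv0$ and repeat the following phase $R$ times.

1. **Initialize:** $F_0=F$ and $g_0\equiv1$.

2. For $t=0,\dots,T-1$:

   a. **Form the weights:**
   $$v_t(x)=g_t(x)e^{-|F_t(x)|},\qquad \omega_t(x,y)=g_t(x)M(yF_t(x)).$$

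   b. **Precondition on public data:** build the dictionary $\mathcal A_t$ of $v_t$ from the next $k$ public points. Let $\mathcal Q_t$ list the three functions $a$, $-a$ and $-[F_t]_1\,a^2$ for each $a\in\mathcal A_t$.

   c. **Select privately:** with $s_t(q)=\mathbb E_A[\omega_t(x,y)\,y\,q(x)]$, draw $q_t\in\mathcal Q_t$ with probability proportional to $\exp(\lambda n_As_t(q))$.

   d. **Update and discount:**
   $$F_{t+1}=[F_t+\eta q_t]_L,\qquad g_{t+1}=g_t\,(1-q_t^2/K).$$

3. **Average:** $F\leftarrow g_TF_T+\sum_{t<T}(g_t-g_{t+1})F_t$.

**Output:** $h=\operatorname{sign}F$.

---

Step 3 is a pointwise convex combination, so $F$ stays in $[-L,L]$. The functions $F_t,g_t,v_t$ and the list $\mathcal Q_t$ depend on $A$ only through earlier selections. The score of $a_j$ equals $\langle b_j,\mu_t\rangle$, where
$$\mu_t=\mathbb E_A[\omega_t\,y\,u]$$
is the whitened and clipped private cross-moment. The candidates $-[F_t]_1a^2$ reduce confidence in regions where the current classifier is confidently wrong.

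### 3.2 Moment comparison and curvature control

The map $u$ is fitted to the public batch, so we need moment bounds that hold for all such maps at once.

**Lemma 3 (Uniform moment comparison).** Fix $v$. With probability at least $1-\beta/(3RT)$ over the batch and the $U_j$, we have $\mathbb E_Dv\le2\hat{\mathbb E}1+\xi$, and for all $V$, all invertible $W$ and all $\|b\|_2\le1$,
$$\hat{\mathbb E}|\langle b,u\rangle|\le3\,\mathbb E_D\big[v|\langle b,u\rangle|\big]+3\xi,\qquad \mathbb E_D\big[v\langle b,u\rangle^2\big]\le3\,\hat{\mathbb E}\langle b,u\rangle^2+3\xi.$$

Call a function $\psi:\mathcal X\to[0,1]$ *balanced* if
$$\mathbb E_A\psi\le8\,\mathbb E_D\psi+2\xi\qquad\text{and}\qquad\mathbb E_D\psi\le8\,\mathbb E_A\psi+2\xi.$$
Let $s_t^*=\max_{q\in\mathcal Q_t}s_t(q)$. This is nonnegative because $\pm a_0\in\mathcal Q_t$. Call a round *regular* if the following three conditions hold.

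- **(R1)** The conclusion of Lemma 3 holds for $v_t$.
- **(R2)** The functions $v_ta^2$, $a\in\mathcal A_t$, are balanced. If some public point is kept, so is $v_t|\langle w,u\rangle|$, with $w$ as in (5).
- **(R3)** $s_t(q_t)\ge s_t^*-\xi$.

**Lemma 4 (The best gradient dominates every curvature).** In a regular round, put $\sigma_t=s_t^*+\xi$. Every $a\in\mathcal A_t$ satisfies
$$\mathbb E_A[v_ta^2]\le H\sigma_t,\qquad \mathbb E_A[\omega_ta^2]\le7H\sigma_t.$$

**Remark 1.** Lemma 4 is where public preconditioning enters the analysis. Its first bound permits a constant step size. Its second bound, at $a_0$, shows that a round removes about a $1/d$ fraction of the loss. At the selected function, the same bound charges the discount to the progress made in that round.

### 3.3 Sensitivity calibration and privacy guarantee

One record can have a large effect on some candidate in every round. The next lemma charges it only for the candidates that are selected.

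**Lemma 5 (Adaptive selections with bounded realized sensitivity).** Let $P$ and $Q$ be laws of a finite sequence $(q_1,q_2,\dots)$ of choices from finite lists. Suppose that, given any history, their conditional laws satisfy
$$P_t(q)\propto Q_t(q)e^{\lambda\psi_t(q)},$$
where $|\psi_t|\le2$ and $\psi_t$ may depend on the history. Suppose also that $\sum_t\psi_t(q_t)^2\le\Gamma$ along every sequence. Let $0<\varepsilon\le1$, $0<\delta_0\le1/2$, $\Gamma\ge24\ln(1/\delta_0)$ and $\lambda=\varepsilon/\sqrt{12\Gamma\ln(1/\delta_0)}$. Then $P(E)\le e^\varepsilon Q(E)+\delta_0$ for every event $E$.

**Proposition 1 (Privacy of the selections).** For every fixed public sample and every fixed value of the randomness in step 2b, the sequence of all $RT$ selections is $(\varepsilon,\delta_0)$-DP in $A$.

*Proof.* Let $A$ contain $(x,y)$ where $A'$ contains $(x',y')$. Given the history, the two runs have the same candidate list. Their selection laws are related as in Lemma 5, with
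$$\psi_t(q)=\omega_t(x,y)\,y\,q(x)-\omega_t(x',y')\,y'q(x').$$
Since $0\le\omega_t\le g_t\le1$ and $|q|\le1$, we have $|\psi_t|\le2$. Within one phase, along every sequence of selections,
$$\sum_t\omega_t(x,y)^2q_t(x)^2\le\sum_tg_t(x)q_t(x)^2=K\sum_t\big(g_t(x)-g_{t+1}(x)\big)\le K.$$
The same holds for $(x',y')$. Summing over the $R$ phases gives $\sum\psi_t(q_t)^2\le4RK\le\Gamma$, so Lemma 5 applies. $\square$

### 3.4 Main utility guarantee

**Theorem 1 (Privacy, efficiency and utility).** Let $\ell=\ln(d/(\alpha\beta\delta))$. Algorithm 1 uses
$$n_B=O\!\left(\frac{d^3\ell^4}{\alpha}\right)$$
public unlabeled points and has the following properties.

(i) **Privacy.** It is $(\varepsilon,\delta)$-DP with respect to both the covariates and the labels of $A$.

(ii) **Efficiency.** It runs in time polynomial in the length of its input. Its output can be evaluated at a point in $\operatorname{poly}(d,\ell)$ operations.

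(iii) **Utility.** There is an absolute constant $C$ such that, for every $D$ and every halfspace $f$, if
$$n_A\ge C\,\frac{d\,\ell^{7/2}}{\alpha\varepsilon},$$
then $\mathbb P_D(h\ne f)\le\alpha$ with probability at least $1-\beta$.

The proof is in Appendix C.

**Remark 2 (Decomposition of the sample bound).** The private sample size is the product
$$\underbrace{d\ell/\alpha}_{\text{gradient resolution }1/\xi}\;\cdot\;\underbrace{\ell^{3/2}/\varepsilon}_{\text{noise scale }1/\lambda}\;\cdot\;\underbrace{\ell}_{\text{selection from a short list}}.$$
Advanced composition over the $RT$ rounds would put a further $\sqrt d$ into the middle factor.

**Remark 3 (Mismatched public data).** Suppose the public points come from a distribution $D'$ with $\gamma^{-1}D\le D'\le\gamma D$ for a known $\gamma\ge1$. The right-hand sides of (6) and (7) in the proof of Lemma 4 then each gain a factor $\gamma$, and nothing else changes. Theorem 1 holds with $H=2000\gamma^2$ and sample sizes larger by a factor $\operatorname{poly}(\gamma)$.

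### 3.5 Comparison with the lower bound and earlier learners

The following benchmark is obtained by a standard argument, included in Appendix D for completeness.

**Theorem 2 (Known-marginal benchmark).** Let $\alpha\le1/8$ and $\beta\le1/5$. Every $(\varepsilon,\delta)$-DP learner for halfspaces on $\mathcal X$ needs
$$n_A>\frac{d-1}{32\,\alpha(\varepsilon+\delta)},$$
even if it knows $D$ and has unlimited running time.

For $\delta\le\varepsilon$, the private sample size in Theorem 1 is therefore optimal up to a factor $O(\ell^{7/2})$. The table compares it with earlier bounds, omitting logarithmic factors.

| Method | Private examples | Public points | Computation |
|---|---|---|---|
| Exponential mechanism on a public cover [3, 4] | $d/(\alpha\varepsilon)$ | $d/\alpha$ | exponential in $d$ |
| Teacher–student [6] | $d^{3/2}/(\alpha\varepsilon)$ | $d/\alpha$ | risk minimization oracle |
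| Private linear programming with margin $\rho$ [11] | $d^2\sqrt{\log(1/\rho)}/(\alpha\varepsilon)$ | none | polynomial |
| **Theorem 1** | $d/(\alpha\varepsilon)$ | $d^3/\alpha$ | polynomial |

## 4 Conclusion and Future Work

Given polynomially many public unlabeled points, computational efficiency costs only logarithmic factors in the number of private examples needed to learn a halfspace. The public data supply the second-order geometry of every round, and the private data are used only to choose among a few directions.

The inefficient learner of [3, 4] remains better in three respects. It needs only $\tilde O(d/\alpha)$ public points, it satisfies pure DP, and it outputs a halfspace, whereas our classifier is improper. We do not know whether any of these features can be combined with polynomial time and the optimal private sample size. Reducing the public sample seems to require reusing one batch across rounds, which our analysis does not allow.

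## Appendix A Technical tools

**Lemma 6 (Relative approximation [26]).** There is an absolute constant $C_1$ with the following property. Let $\mathcal R$ be a family of sets of VC dimension at most $m\ge1$, and let $\xi,\beta'\in(0,1/2]$. Let $\hat P$ be the empirical measure of at least $C_1(m\ln(1/\xi)+\ln(1/\beta'))/\xi$ independent draws from $P$. With probability at least $1-\beta'$, every $E\in\mathcal R$ satisfies
$$\hat P(E)\le2P(E)+\xi\qquad\text{and}\qquad P(E)\le2\hat P(E)+\xi.$$

The next lemma is a multiplicative form of the monitor argument of [23, 24].

**Lemma 7 (Generalization from privacy).** Suppose a $(1,\delta_0)$-DP algorithm, run on the i.i.d. sample $A$, outputs at most $N$ functions from $\mathcal X$ to $[0,1]$. Then all of them are balanced, except with probability at most
$$\frac{4\delta_0+36Ne^{-n_A\xi/16}}{\xi}.$$

*Proof.* First let a $(2,\delta_0)$-DP algorithm output a single such function $\psi$. Replace the $i$th record by an independent copy, apply DP to the value of $\psi$ at the original $i$th point, and average over $i$. Since $e^2\le8$, this gives
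$$\mathbb E[\mathbb E_A\psi-8\,\mathbb E_D\psi]\le\delta_0,\qquad \mathbb E[\mathbb E_D\psi-8\,\mathbb E_A\psi]\le\delta_0.\tag{$*$}$$

Now give each of the $N$ functions two options, with scores $\mathbb E_A\psi-8\mathbb E_D\psi$ and $\mathbb E_D\psi-8\mathbb E_A\psi$. Add an option $\bot$ with score $2\xi$. Select an option with probability proportional to $\exp(n_A\cdot\text{score}/16)$. The scores have sensitivity at most $8/n_A$, so the combined algorithm is $(2,\delta_0)$-DP.

Let $Y$ be the selected score. For each of the two option types, apply $(*)$ to the selected function, replaced by zero unless that type is selected. This gives $\mathbb E[Y\,\mathbf 1\{\text{not }\bot\}]\le2\delta_0$.

Comparing with $\bot$ shows that $\mathbb P(Y<\xi)\le\tau:=2Ne^{-n_A\xi/16}$. Put $p=\mathbb P(\text{not }\bot,\ Y\ge\xi)$. As $Y\ge-8$, we have $\xi p-8\tau\le2\delta_0$.

If some function is not balanced, some option scores more than $2\xi$, so $\bot$ is selected with conditional probability at most $1/2$. The failure probability is thus at most $2(p+\tau)\le(4\delta_0+18\tau)/\xi$. $\square$

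## Appendix B Proofs for Lemmas

### B.1 Proof of Lemma 3

Consider the sets
$$\big\{(x,U):\ U\le v(x),\ x\in V,\ |\langle p_1,x\rangle|\le|\langle p_0,x\rangle|,\ |\langle p_2,x\rangle|\le|\langle p_0,x\rangle|\big\},$$
where $V$ ranges over subspaces and $p_0,p_1,p_2$ over $\mathbb R^d$. Subspaces have VC dimension at most $d$, because a shattered set is linearly independent. Each set above is a fixed Boolean combination of one fixed set, one subspace and a constant number of halfspaces. The family therefore has VC dimension $O(d)$.

Work on the event of Lemma 6 with $\beta'=\beta/(3RT)$. Taking $V=\mathbb R^d$ and $p_0=p_1=p_2=0$ gives $\mathbb E_Dv\le2\hat{\mathbb E}1+\xi$.

Let $\theta(z)=\mathbb P(|\mathcal N(0,1)|\le z)$. By concavity, $0.68z\le\theta(z)\le0.8z$ on $[0,1]$. Fix $V,W,b$ and put $z(x)=|\langle b,u(x)\rangle|\in[0,1]$. For a standard Gaussian vector $G\in\mathbb R^r$ and $x\in\mathcal X\cap V$,
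$$\mathbb P_G\big(|\langle G,Wx\rangle|\le|\langle b,Wx\rangle|\big)=\theta(z(x)).$$
Outside $V$ we have $\theta(z(x))=0$.

Choose $p_0$ to represent $\langle b,W\cdot\rangle$ on $V$, and $p_1$ to represent $\langle G,W\cdot\rangle$. Let $p_2$ be either $0$ or an independent copy of $p_1$. Averaging the inequalities of Lemma 6 over the Gaussians gives, in the two cases,
$$\hat{\mathbb E}\,\theta(z)\le2\,\mathbb E_D[v\,\theta(z)]+\xi,\qquad \mathbb E_D[v\,\theta(z)^2]\le2\,\hat{\mathbb E}\,\theta(z)^2+\xi.$$
The claims follow because $2(0.8/0.68)^2<3$ and $0.68^{-2}<3$. $\square$

### B.2 Proof of Lemma 4

Drop the index $t$. We first show that
$$\kappa\le48s^*+18\xi.\tag{6}$$
This is trivial if no point is kept. Otherwise take $w$ from (5) and put $Z=\hat{\mathbb E}|\langle w,u\rangle|$. By (3),
$$Z\ge\hat{\mathbb E}\langle w,u\rangle^2\ge\kappa/2.$$
Both $a_j$ and $-a_j$ are candidates, so $|\langle b_j,\mu\rangle|\le s^*$. Using $v\le\omega$, then (5), then (4), we obtain
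$$\mathbb E_A\big[v|\langle w,u\rangle|\big]\le\mathbb E_A\big[\omega\,y\langle w,u\rangle\big]=\langle w,\mu\rangle\le\frac{2Z}{\kappa}s^*.$$
Conditions (R1) and (R2) now give
$$Z\le3\,\mathbb E_D\big[v|\langle w,u\rangle|\big]+3\xi\le24\,\mathbb E_A\big[v|\langle w,u\rangle|\big]+9\xi\le\frac{48Z}{\kappa}s^*+9\xi.$$
Multiplying by $\kappa/Z\le2$ proves (6).

Next, (R2), (R1) and (3) give, for $j\in J$,
$$\mathbb E_A[va_j^2]\le24\,\hat{\mathbb E}\langle b_j,u\rangle^2+26\xi\le36\kappa+26\xi,$$
and for the constant function,
$$\mathbb E_A[va_0^2]\le\frac8d\big(2\hat{\mathbb E}1+\xi\big)+2\xi\le16\kappa+10\xi.$$
Hence every $a\in\mathcal A$ satisfies
$$\mathbb E_A[va^2]\le36\kappa+26\xi.\tag{7}$$
By (6) this is at most $1728s^*+674\xi\le H\sigma$, which is the first claim.

For the second claim we use the pointwise bound
$$-y[F]_1\,\omega\ge\omega-6v.$$
If $yF\le-1$, the left side equals $\omega$. If $yF>-1$, then $\omega\le ev\le3v$, and the left side is at least $-\omega\ge\omega-6v$. Multiplying by $a^2$ and averaging over $A$ gives
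$$\mathbb E_A[\omega a^2]\le s(-[F]_1a^2)+6\,\mathbb E_A[va^2]\le s^*+6H\sigma\le7H\sigma.\qquad\square$$

### B.3 Proof of Lemma 5

Write $\mathbb E_t$ for expectation under $P_t$ given the history. Since $Q_t\propto P_te^{-\lambda\psi_t}$, the log-likelihood ratio is $\ln(P/Q)=\sum_tZ_t$, where
$$Z_t=\lambda\psi_t(q_t)+\ln\mathbb E_te^{-\lambda\psi_t}.$$
Let $\nu=2\ln(1/\delta_0)/\varepsilon\ge1$ and $\zeta_t=\nu\lambda\psi_t(q_t)$. Then
$$|\zeta_t|\le2\nu\lambda=\sqrt{\frac{4\ln(1/\delta_0)}{3\Gamma}}\le\frac14.$$
For $|\zeta|\le1/4$ we have
$$e^{-\zeta}\le1-\zeta+\zeta^2,\qquad e^{\zeta-3\zeta^2}\le1+\zeta-\zeta^2.$$
The second inequality follows from $\ln(1+z)\ge z-z^2$, valid for $z\ge-1/2$, applied to $z=\zeta-\zeta^2$ with $z^2\le2\zeta^2$.

Put $m_t=\mathbb E_t[\zeta_t-\zeta_t^2]$. Jensen's inequality gives $(\mathbb E_te^{-\lambda\psi_t})^\nu\le\mathbb E_te^{-\zeta_t}\le1-m_t$. Therefore
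$$\mathbb E_t\,e^{\nu Z_t-3\zeta_t^2}\le(1+m_t)(1-m_t)\le1.$$
Iterating over $t$ yields $\mathbb E_P\exp\big(\nu\sum_tZ_t-3\sum_t\zeta_t^2\big)\le1$. Along every sequence,
$$3\sum_t\zeta_t^2\le3\nu^2\lambda^2\Gamma=\ln(1/\delta_0).$$
Markov's inequality now gives $P(\sum_tZ_t>\varepsilon)\le e^{-\nu\varepsilon}/\delta_0=\delta_0$. On all other sequences $P\le e^\varepsilon Q$, which proves the lemma. $\square$

## Appendix C The Main Proof

We prove the three parts of Theorem 1 in order. Note first that
$$L,R,K,\ln(1/\delta_0)=O(\ell),\qquad T=O(d\ell),\qquad \frac1\xi=O\Big(\frac{d\ell}\alpha\Big),\qquad \frac1\lambda=O\Big(\frac{\ell^{3/2}}\varepsilon\Big).$$
Hence $k=O(d^2\ell^2/\alpha)$ and $n_B=RTk=O(d^3\ell^4/\alpha)$.

**(i) Privacy.** The output is a function of the selections, the public sample and the randomness of step 2b. The claim follows from Proposition 1 and $\delta_0\le\delta$.

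**(ii) Efficiency.** A selected function is stored as its type and, unless it derives from $a_0$, a triple $(V,W,b_j)$. Replaying the updates at a point evaluates $F_t$, $g_t$ and finally $h$ in $RT\operatorname{poly}(d)$ operations. Each round makes one call to Lemma 2 on at most $k$ of the original public points. It then computes at most $3(k+1)$ averages over $A$.

**(iii) Utility.** The argument has three steps.

*Step 1: all rounds are regular.* Let $N=RT(k+2)+1$. For $C$ large enough, the assumption on $n_A$ implies
$$n_A\ge\frac1{\lambda\xi}\ln\frac{216N}{\beta\xi}.$$
Also $\lambda\le1/16$.

Given the past, $v_t$ is fixed and the next public batch is fresh. By Lemma 3, (R1) fails in some round with probability at most $\beta/3$. By Lemma 1, (R3) fails in some round with probability at most $3Ne^{-\lambda n_A\xi}\le\beta/3$.

The functions named in (R2), over all rounds, together with $\mathbf 1\{h\ne f\}$, number at most $N$. Fix the target, the public sample and the randomness of step 2b. The sample $A$ is still i.i.d., and these functions are post-processings of the selections. By Proposition 1 and Lemma 7, they are all balanced except with probability $\beta/6+\beta/6$.

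Thus, with probability at least $1-\beta$, every round is regular and $\mathbf 1\{h\ne f\}$ is balanced. We work on this event.

*Step 2: one phase halves the loss, up to an additive term.* Write
$$\mathcal L(F)=\mathbb E_A\phi(yF),\qquad \Phi_t=\mathbb E_A[g_t\,\phi(yF_t)].$$
Then $\Phi_0$ is the loss at the start of the phase.

Projection onto $[-L,L]$ increases $\phi$ by at most $e^{-L}$. Using this, $g_{t+1}\le g_t$ and (1), we get
$$\Phi_{t+1}\le\Phi_t-\eta\,s_t(q_t)+\eta^2\,\mathbb E_A[v_tq_t^2]+e^{-L}.$$
The function $q_t$ derives from some $a\in\mathcal A_t$ with $q_t^2\le a^2$. By Lemma 4, the quadratic term is at most $\eta^2H\sigma_t=\eta\sigma_t/2$. By (R3), $s_t(q_t)\ge\sigma_t-2\xi$. Since $e^{-L}\le\eta\xi/2$,
$$\Phi_t-\Phi_{t+1}\ge\frac\eta2(\sigma_t-5\xi).\tag{8}$$

By (2) and Lemma 4 applied to $a_0$,
$$\Phi_t\le(1+L)\,\mathbb E_A\omega_t\le7H(1+L)d\,\sigma_t=\frac{\eta T}{16}\sigma_t.$$
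Substituting into (8) gives $\Phi_{t+1}\le(1-8/T)\Phi_t+\frac52\eta\xi$, and so
$$\Phi_T\le e^{-8}\Phi_0+\tfrac52\eta\xi T.\tag{9}$$

We next bound the loss carried by the discounted weight. By (2) and Lemma 4,
$$\mathbb E_A\big[(g_t-g_{t+1})\phi(yF_t)\big]\le\frac{1+L}{K}\,\mathbb E_A[\omega_tq_t^2]\le\frac{7H(1+L)}{K}\sigma_t=\frac\eta{16}\sigma_t.$$
Summing (8) and using $\Phi_T\ge0$ gives $\sum_t\sigma_t\le2\Phi_0/\eta+5\xi T$. Therefore
$$\sum_{t<T}\mathbb E_A\big[(g_t-g_{t+1})\phi(yF_t)\big]\le\frac{\Phi_0}8+\frac5{16}\eta\xi T.\tag{10}$$

By convexity of $\phi$, the function $F^{\mathrm{new}}$ formed in step 3 of the algorithm has loss at most the sum of the left sides of (9) and (10). Hence
$$\mathcal L(F^{\mathrm{new}})\le\tfrac12\Phi_0+\xi T.$$

*Step 3: population error.* The initial loss is $\phi(0)=1$. After $R$ phases, $\mathcal L(F)\le2^{-R}+2\xi T$, and by (2) this also bounds the error of $h$ on $A$. Since $\mathbf 1\{h\ne f\}$ is balanced,
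$$\mathbb P_D(h\ne f)\le8\big(2^{-R}+2\xi T\big)+2\xi\le\frac\alpha2+18\,\xi T=\alpha.\qquad\square$$

## Appendix D The Benchmark Lower Bound

*Proof of Theorem 2.* Give mass $p=8\alpha/(d-1)$ to each point $z_j=e_j+e_d$ with $j<d$, and give the remaining mass to $e_d$. Let $w^\star=(\chi_1,\dots,\chi_{d-1},0)$, where the $\chi_j$ are independent uniform signs. Then $f(z_j)=\chi_j$ and $f(e_d)=1$.

On neighboring datasets, the output laws of an $(\varepsilon,\delta)$-DP algorithm are within total variation distance $\varepsilon+\delta$. Flipping $\chi_j$ changes $n_Ap$ records in expectation and does not affect the unlabeled data. Consequently,
$$\mathbb P\big(h(z_j)\ne\chi_j\big)\ge\frac{1-(\varepsilon+\delta)n_Ap}2.$$

If $(\varepsilon+\delta)n_Ap\le1/4$, the expected fraction of the points $z_j$ that are misclassified is at least $3/8$. A classifier with error at most $\alpha$ misclassifies at most a $1/8$ fraction of them. For a successful learner the expected fraction is thus at most $1/8+\beta<3/8$. It follows that $n_A>1/(4p(\varepsilon+\delta))$, as claimed. $\square$
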